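# Tight integrality gaps for low-order relaxations of higher-order correlation clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukunaga (2019) gave two LP-rounding algorithms for hypergraph correlation clustering. One is an $O(k\log n)$-approximation, where $n$ is the number of nodes and $k$ is the maximum rank of a negative hyperedge. The other is an $O(r)$-approximation for complete $r$-partite hypergraphs with uniform weights. We study how far these factors can be improved by convex relaxations of *order* $t$, in which each hyperedge is tied to the rest of the instance only through its subsets of at most $t$ nodes. The relaxations may have any size. For $2\le t<k$ and $n$ sufficiently large in terms of $k$, all of them have integrality gap at least $k\log n/t^{O(1)}$. For complete $r$-partite hypergraphs with uniform weights and $2\le t<r$, the best possible gap is $\Theta(1+r/t^2)$. More precisely, it is $r/2+O(\log r)$ for $t=2$ and $r/(t-1)^2+O(\log r)$ for odd $t$. For Fukunaga's LP on complete $r$-partite hypergraphs with $r\ge3$, the gap is $r+O(\log r)$ with uniform weights and $\Theta(r+\log W)$ with weights in $[1,W]$.

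**Keywords** Correlation clustering · Coclustering · Integrality gap · Approximate inclusion–exclusion

## 1 Introduction

### 1.1 Problem formulation

An instance of hypergraph correlation clustering is a hypergraph $(V,E)$ with nonnegative weights $w(e)$, in which $E$ is divided into positive hyperedges $E_+$ and negative hyperedges $E_-$. A *clustering* is a partition of $V$. It *cuts* a node set if no cluster contains that set. Its cost is the total weight of the cut positive hyperedges and the uncut negative hyperedges. We denote the minimum cost by OPT.

An *$(r,W)$-instance* is one in which $V$ is the disjoint union of $V_1,\dots,V_r$, the hyperedge set is $V_1\times\dots\times V_r$, and all weights lie in $[1,W]$. The case $W=1$ is the *coclustering setting* of Fukunaga (2019). We assume $r\ge3$ throughout. The *integrality gap* of a relaxation on a class of instances is the supremum of the ratio of OPT to the optimal value of the relaxation.

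### 1.2 Motivation

Fukunaga's relaxation, which we call the *path LP*, has a metric on the nodes and one variable per hyperedge. He rounded it with a loss of $O(k\log n)$ in general, where $n=|V|$ and $k$ is the maximum size of a negative hyperedge. In the coclustering setting the loss is about $8r$. He also observed that expanding hyperedges into graphs causes a loss depending on their rank, and suggested that other transformations would not avoid it.

The usual way to improve such an LP is to add valid constraints. For graphs this approach has no limit other than running time, because the convex hull of the clusterings in the pair variables is an exact formulation. For hypergraphs, even this convex hull may be insufficient, because pairwise probabilities do not determine the probability that a hyperedge is cut. We ask how much of the two approximation factors is due to this missing information, and how much is recovered by passing from pairs to sets of $t$ nodes.

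### 1.3 Contributions

We consider relaxations of *order $t$*, defined in Sect. 3.2. They have variables for the partitions of all sets of at most $t$ nodes, and may impose any valid convex constraints on these variables. The variable of a hyperedge may be tied in any valid convex way to the variables of its own subsets. The path LP has order 2.

For general hypergraphs, we show that every relaxation of order $t$, $2\le t<k$, has gap at least $k\log n/t^{O(1)}$ when $n$ is large in terms of $k$ (Theorem 1). Thus $O(k\log n)$ is optimal for every fixed order. Already for rank 3, an exact description of the pair variables leaves a gap of $\Omega(\log n)$.

For the coclustering setting, we show that every relaxation of order $t$, $2\le t<r$, has gap at least $r/t^2$. The bound improves to $r/(t-1)^2$ for odd $t$ and to $r/2$ for $t=2$ (Theorem 2). A rounding algorithm matches the first bound within a constant factor, once the trivial lower bound of 1 is included, and matches the other two within an additive $O(\log r)$ (Theorem 3). Hence order $\Theta(\sqrt r)$ is necessary and sufficient for a gap independent of $r$.

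The same theorems determine the gap of the path LP. It lies between $r-1$ and $r+O(\log r)$ in the coclustering setting, and it is $\Theta(r+\log W)$ on $(r,W)$-instances. In particular, this LP supports an $O(r)$ guarantee exactly when $W=2^{O(r)}$.

Our lower bounds are unconditional statements about relaxations, not NP-hardness results. They do not cover constraints that join two hyperedge variables directly, or that join a hyperedge variable to sets not contained in that hyperedge.

### 1.4 Organization

Section 2 reviews earlier work. Section 3 defines the relaxations and describes how we construct feasible solutions. Section 4 treats general hypergraphs, and Sect. 5 treats the coclustering setting. Section 6 proves the matching upper bounds, and Sect. 7 lists open questions.

## 2 Related work

### 2.1 Correlation clustering

The problem on graphs is due to Bansal et al. (2004). The metric LP has gap $\Theta(\log n)$ for general weights (Charikar et al. 2005; Demaine et al. 2006) and gap 3 for complete bipartite graphs with uniform weights (Chawla et al. 2015). Jafarov et al. (2020) showed that the gap is $\Theta(\log 2W)$ on complete and complete bipartite graphs with weights in $[1,W]$. Our bound $\Theta(r+\log W)$ is the higher-order counterpart, and we borrow their device of completing an instance with light edges. Stronger relaxations have given better factors on complete graphs (Cohen-Addad et al. 2022; Cao et al. 2024; García-Soriano and Schohn 2026).

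For hypergraphs, Kim et al. (2011) and Kappes et al. (2016) used relaxations of order 2 for image segmentation. On complete $r$-uniform hypergraphs, Gleich et al. (2018) obtained the factor $4(r-1)$ from another relaxation of order 2, and asked whether the dependence on the rank can be removed. Theorem 2 also applies to those hypergraphs, so no relaxation of bounded order removes it. Li et al. (2018) obtained the factor $2r$ from a larger LP that joins hyperedge variables directly, and that LP is outside our lower bounds. We know of no published gap lower bound that holds for all relaxations of a given order.

### 2.2 Low-order marginals

Relaxations that attach higher-order terms through pairwise marginals have been studied for graphical models (Mezuman et al. 2013). The closest mathematical precedent for our work is the approximate inclusion–exclusion theorem of Linial and Nisan (1990). They showed that the $t$-wise intersections of $r$ events determine the probability of the union within a factor $\Theta(r/t^2)$ for $t\le\sqrt r$. Our use of Chebyshev polynomials, and the resulting threshold $\sqrt r$, come from their work.

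Their theorem compares two distributions on one family of events. Here the distributions must be realized by clusterings of a whole instance, and the upper bound must turn mutually inconsistent local distributions into one clustering. For the latter task we prove a concentration lemma in the spirit of the "control by several points" inequality of Talagrand (1995). For large weights we use the random partition of Călinescu et al. (2005).

## 3 Preliminaries

### 3.1 Notations

All constants in asymptotic notation are absolute. For a node set $S$, let $\mathcal P(S)$ be the set of its partitions, and let $\top$ be the partition with one class. For $R\subseteq S$, let $\pi_R$ be the partition in which the nodes of $R$ are singletons and the remaining nodes, if any, form one class. The unit mass at $\pi$ is denoted by $\delta_\pi$.

A signed measure $\mu$ on $\mathcal P(S)$ induces a signed measure $\mu|_U$ on $\mathcal P(U)$ for each nonempty $U\subseteq S$. We call $\mu$ *$t$-null* if $\mu|_U=0$ whenever $|U|\le t$. In particular, its total mass is then zero. Two distributions are *$t$-equivalent* if their difference is $t$-null. Inequalities between measures are pointwise.

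Let $T_s$ be the Chebyshev polynomial defined by $T_s(\cos\theta)=\cos s\theta$. It satisfies $T_s'(1)=s^2$ and is convex on $[1,\infty)$. We also use Markov's polynomial inequality: if $\deg f\le t$, then $\max_{[0,1]}|f'|\le2t^2\max_{[0,1]}|f|$ (see Rivlin 1990).

### 3.2 Relaxations of order $t$

We use a variable $x_e\in[0,1]$ for each $e\in E$, and a variable $y_{U,\pi}$ for each $U\subseteq V$ with $1\le|U|\le t$ and each $\pi\in\mathcal P(U)$. A clustering defines a 0/1 point, in which $x_e$ indicates that $e$ is cut and $y_{U,\pi}$ indicates that the clustering induces $\pi$ on $U$. We write $x_{uv}$ for the $y$-variable indicating that $u$ and $v$ are separated, and put $x_{vv}=0$. The objective is

$$\operatorname{val}(x)=\sum_{e\in E_+}w(e)x_e+\sum_{e\in E_-}w(e)(1-x_e).$$

A relaxation has *order $t$* if each constraint defines a convex set, holds for all clusterings, and involves either

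- only $y$-variables, or
- only one variable $x_e$ and variables $y_{U,\pi}$ with $U\subseteq e$.

A constraint may use auxiliary variables of its own, since projection preserves convexity. Thus any linear or semidefinite lifting of the $y$-variables is allowed. For rank $r$, a relaxation of order $r$ can be exact, so we consider $2\le t<r$.

Our upper bounds concern two relaxations. Both require $(x_{uv})$ to be a pseudometric with values in $[0,1]$. The path LP adds

$$x_{uv}\le x_e\quad(u,v\in e\in E_+),\qquad x_e\le\sum_{i=1}^{r-1}x_{v_iv_{i+1}}\quad(e=(v_1,\dots,v_r)\in E_-),$$

where $v_i\in V_i$. The relaxation $\mathrm{LP}_t$ instead requires, for each $e$, a distribution $\nu_e$ on $\mathcal P(e)$ such that

$$x_e=1-\nu_e(\top),\qquad \nu_e|_U(\pi)=y_{U,\pi}\quad(U\subseteq e,\ 1\le|U|\le t,\ \pi\in\mathcal P(U)).$$

It has order $t$, and it has polynomial size for each fixed $r$.

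The definition also covers transformations into instances of lower rank. Suppose that the cost of each hyperedge $e$ is replaced by a lower estimate that is affine in the variables $y_{U,\pi}$ with $U\subseteq e$. A scaled clique expansion of a positive hyperedge is an example. These estimates, together with the convex hull of the clusterings in the $y$-variables, form a relaxation of order $t$ whose value is at least the optimum of the transformed instance. Our lower bounds therefore apply to the ratio of OPT to that optimum.

### 3.3 Overview of our constructions

Call a distribution on $\mathcal P(e)$ *$t$-splittable* if it is $t$-equivalent to a distribution that gives $\top$ probability zero. We will construct random clusterings that rarely cut a positive hyperedge, although their restrictions to the relevant negative hyperedges are splittable.

**Lemma 1** *Let $\mu$ be a distribution on clusterings, and suppose that $\mu|_e$ is $t$-splittable for all $e\in F\subseteq E$. Every relaxation of order $t$ has a feasible solution with $x_e=1$ for $e\in F$ and $x_e=1-\mu|_e(\top)$ for $e\notin F$.*

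*Proof* Put $y_{U,\pi}=\mu|_U(\pi)$. The constraints on $y$ hold by convexity. For each $e$, the prescribed $x_e$ and the values $y_{U,\pi}$ with $U\subseteq e$ are expectations under a single distribution on $\mathcal P(e)$. Every partition of $e$ extends to a clustering, so the constraints involving $x_e$ also hold by convexity. □

**Lemma 2** *Let $\nu$ be a distribution on $\mathcal P(e)$ and let $Z$ be $t$-null. If $\nu+Z$ is nonpositive at $\top$ and nonnegative elsewhere, then $\nu$ is $t$-splittable.*

*Proof* Choose $\lambda\in[0,1]$ with $(\nu+\lambda Z)(\top)=0$. Then $\nu+\lambda Z$ is a distribution that is $t$-equivalent to $\nu$. □

Let $\Pi_p$ be the distribution of the partition into color classes when each node is independently red with probability $p$ and blue otherwise. On a hyperedge $e$ of rank $r$, put

$$D=\frac{d}{dp}\Pi_p\Big|_{p=0}=\sum_{v\in e}\delta_{\pi_{\{v\}}}-r\,\delta_\top.$$

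**Lemma 3** *Let $p_j\in[0,1]$. If $f'(0)=\sum_jc_jf(p_j)$ for every polynomial $f$ of degree at most $2\lfloor t/2\rfloor$, then $D-\sum_jc_j\Pi_{p_j}$ is $t$-null.*

*Proof* For $|U|\le t$, the function $f(p)=\Pi_p|_U(\pi)$ is a polynomial of degree at most $t$. Exchanging the colors gives $f(p)=f(1-p)$, so $f$ is a polynomial in $(p-1/2)^2$. Its degree is therefore at most $2\lfloor t/2\rfloor$, and the assumption applies. □

## 4 $\Omega(k\log n)$ gap for general hypergraphs at fixed order

Let $\Omega=\{0,1\}^d$ and $N=2^d$. Let $h(a,b)$ be the Hamming distance divided by $d$. Call $A\subseteq\Omega$ *large* if $|A|\ge N^{0.9}$. By the entropy bound on binomial sums, a ball of radius $1/4$ has at most $N^{0.82}$ points. Greedy selection therefore gives the following fact:

$$\text{every large set contains at least }N^{0.08}\text{ points at pairwise distances greater than }1/4.\tag{1}$$

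Let each $V_i$ be a copy of $\Omega$, so that $E=\Omega^r$ and $k=r$. Call $F\subseteq\Omega^r$ *unavoidable* if each of its tuples has different first and second entries, and $F\cap A^r\ne\emptyset$ for every large $A$. Given such an $F$, put $X=rN^r$ and $W=dNX$, and define an instance as follows.

- Each *diagonal* $(a,\dots,a)$ is positive and has weight $W$.
- Each *link* $(a,\dots,a,b)$ with $h(a,b)=1/d$ is positive and has weight $X$.
- Each member of $F$ is negative and has weight $W$.
- All other hyperedges are negative and have weight 1.

Note that $W=rd\,2^{(r+1)d}\le2^{3rd}$.

**Lemma 4** *Suppose that $x_e=0$ on diagonals, $x_e\le\alpha/(rd)$ on links, and $x_e=1$ on $F$. Then $\mathrm{OPT}\ge\frac{rd}{10(\alpha+1)}\operatorname{val}(x)$.*

*Proof* There are $dN$ links, so $\operatorname{val}(x)\le W\alpha/(rd)+N^r\le W(\alpha+1)/(rd)$.

Consider a clustering of cost less than $W$. It cuts no diagonal, so it corresponds to a partition of $\Omega$. It cuts every member of $F$, so no class is large. By the edge-isoperimetric inequality for the cube (Harper 1964; Hart 1976), at least $|A|(d-\log_2|A|)\ge d|A|/10$ cube edges leave each class $A$. Hence at least $dN/10$ links are cut, and $\mathrm{OPT}\ge W/10$. □

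The next lemma finds, in every large set, a tuple whose entries partly behave like independent samples. The constant $1/12$ does not depend on $r$, and this is what keeps the gap linear in $r$. Let $\mathrm{Ber}(p)^r$ be the distribution of $r$ independent bits of mean $p$.

**Lemma 5** *If $d$ is sufficiently large in terms of $r$, then every large set contains points $a_1,\dots,a_r$ with the following property. For some finitely supported distribution $\sigma$ on $[0.1,0.9]$, the distribution of the column $(a_1(j),\dots,a_r(j))$ at a uniformly random coordinate $j$ is at least $\frac1{12}\mathbb E_{p\sim\sigma}\mathrm{Ber}(p)^r$.*

*Proof* Let $M\ge25$ be an integer that is large in terms of $r$. Color the pairs of the points in (1) by $\lceil Mh(a,b)\rceil$. For large $d$, Ramsey's theorem gives a set $A'$ of $M$ points whose pairwise distances exceed $1/4$ and lie in an interval $[\eta,\eta+1/M]\subseteq[0,1]$. Let $a,b$ be independent and uniform in $A'$. Put $p_j=\mathbb E\,a(j)$ and $\gamma_{jj'}=\operatorname{Cov}(a(j),a(j'))$.

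The average of $2p_j(1-p_j)$ over $j$ equals $\mathbb E\,h(a,b)\ge0.24$. Each term is at most $0.5$, and it is at most $0.18$ when $p_j\notin[0.1,0.9]$. Thus $p_j\in[0.1,0.9]$ for at least $d/6$ coordinates. Let $\sigma$ be the empirical distribution of these values.

Define $g(a,b)=\frac1d\sum_j(a(j)-p_j)(b(j)-p_j)$ and $\bar h(a)=\mathbb E_b\,h(a,b)$. Expanding the squares in $h(a,b)=\frac1d\sum_j(a(j)-b(j))^2$ gives

$$2g(a,b)=\bar h(a)+\bar h(b)-h(a,b)-\mathbb E\,h.$$

When $a\ne b$, each of the four quantities on the right is within $1/M$ of $\eta$, so $|g(a,b)|\le2/M$. Also $|g(a,a)|\le1$. Therefore

$$\frac1{d^2}\sum_{j,j'}\gamma_{jj'}^2=\mathbb E\,g(a,b)^2\le\frac1M+\frac4{M^2}\le\frac2M.\tag{2}$$

Now draw $a_1,\dots,a_r$ independently and uniformly from $A'$. For $z\in\{0,1\}^r$, let $Y_z$ be the fraction of columns equal to $z$. Then

$$\mathbb E\,Y_z=\frac1d\sum_j\mathrm{Ber}(p_j)^r(z)\ge\frac16\,\mathbb E_{p\sim\sigma}\mathrm{Ber}(p)^r(z)\ge\frac{10^{-r}}6.$$

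The events that columns $j$ and $j'$ equal $z$ have covariance

$$\prod_{i=1}^r\Pr[a(j)=a(j')=z_i]-\prod_{i=1}^r\Pr[a(j)=z_i]\Pr[a(j')=z_i].$$

Corresponding factors lie in $[0,1]$ and differ by $\gamma_{jj'}$, so this covariance is at most $r|\gamma_{jj'}|$. By (2) and the Cauchy–Schwarz inequality, $\operatorname{Var}Y_z\le r\sqrt{2/M}$. For large $M$, Chebyshev's inequality and a union bound give a choice of $a_1,\dots,a_r$ with $Y_z\ge\mathbb E\,Y_z/2$ for all $z$. □

We regard a partition of $\Omega$ as a clustering by keeping all copies of each point together.

**Lemma 6** *Let $2\le t<r$, and let $d$ be sufficiently large in terms of $r$. There are a distribution $\mu$ on partitions of $\Omega$ and an unavoidable set $F$ such that $\mu$ cuts each link with probability at most $t^{O(1)}/(rd)$, and $\mu|_e$ is $t$-splittable for all $e\in F$.*

*Proof* Put $L=\lceil\log_{10/9}(4t^2)\rceil$ and $\Lambda=8t^2\,24^L=t^{O(1)}$.

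*Case 1: $r\ge\Lambda$.* With probability $1-\Lambda/r$, let $\mu$ keep all points together. Otherwise, choose coordinates $j_1,\dots,j_L$ and a threshold $\theta\in\{1,\dots,2^L\}$ independently and uniformly. Color $a$ red if the integer with binary digits $a(j_1),\dots,a(j_L)$ is less than $\theta$, and partition by color. A link can be cut only if its coordinate is chosen, so it is cut with probability at most $\Lambda L/(rd)$.

Let $F$ consist of the tuples with the property in Lemma 5. Every possible column occurs in such a tuple, so its entries are distinct. Thus $F$ is unavoidable. Fix $e\in F$ and its distribution $\sigma$.

For $\mathbf p\in[0.1,0.9]^L$, let $P_\theta=P_\theta(\mathbf p)$ be the probability that independent bits with means $\mathbf p$ represent an integer less than $\theta$. The distribution of the $L$ chosen columns of $e$ is at least

$$12^{-L}\,\mathbb E_{\mathbf p\sim\sigma^L}\bigotimes_{i=1}^L\mathrm{Ber}(p_i)^r.$$

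For fixed $\mathbf p$, the $r$ rows are independent under this product distribution, and each is red with probability $P_\theta$. Hence

$$\mu|_e\ge\frac{\Lambda}{r}\,24^{-L}\,\mathbb E_{\mathbf p}\sum_\theta\Pi_{P_\theta}=\frac{8t^2}{r}\,\mathbb E_{\mathbf p}\sum_\theta\Pi_{P_\theta}.\tag{3}$$

Each integer has probability at most $0.9^L\le1/(4t^2)$, so every point of $[0,1]$ is within $1/(4t^2)$ of some $P_\theta$. For $\deg f\le t$, Markov's polynomial inequality gives $\max_{[0,1]}|f|\le2\max_\theta|f(P_\theta)|$. A second application gives $|f'(0)|\le4t^2\max_\theta|f(P_\theta)|$. By the Hahn–Banach theorem, there are coefficients $c_\theta=c_\theta(\mathbf p)$ such that

$$\sum_\theta|c_\theta|\le4t^2,\qquad f'(0)=\sum_\theta c_\theta f(P_\theta)\quad\text{whenever }\deg f\le t.$$

By Lemma 3, the measure $Z=\frac2r\,\mathbb E_{\mathbf p}\big[D-\sum_\theta c_\theta\Pi_{P_\theta}\big]$ is $t$-null. Outside $\top$ we have $D\ge0$, so (3) gives $\mu|_e+Z\ge0$ there. Moreover, $Z(\top)\le\frac2r(4t^2-r)\le-1$ because $r\ge8t^2$. Lemma 2 applies.

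*Case 2: $r<\Lambda$.* Let $L'=O(r)$ be the least integer with $r^2(3/4)^{L'}\le3^{-r}$. Choose $L'$ coordinates independently and uniformly, and group the points by their values on these coordinates. Mark each group independently with probability $2/3$, and merge all unmarked groups. This defines $\mu$. A link is cut with probability at most $L'/d=O(\Lambda^2)/(rd)$.

Let $F$ consist of the tuples with all pairwise distances greater than $1/4$. It is unavoidable by (1). The entries of $e\in F$ lie in distinct groups with probability at least $1-3^{-r}\ge3/4$. Since $\pi_R=\top$ only for $R=\emptyset$, we have

$$\mu|_e\ge\frac34\sum_{R\subseteq e}2^{|R|}3^{-r}\delta_{\pi_R},\qquad \mu|_e(\top)\le2\cdot3^{-r}.$$

Put $Z=-2\cdot3^{-r}\sum_{R\subseteq e}(-1)^{|R|}\delta_{\pi_R}$. If $v\in e\setminus U$ and $v\notin R$, the terms for $R$ and $R\cup\{v\}$ cancel in $Z|_U$. Thus $Z$ is $t$-null because $t<r$. Every negative term of $Z$ outside $\top$ has $|R|\ge2$, and then $\frac34 2^{|R|}\ge2$. Lemma 2 applies again. □

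**Theorem 1**

*(a) There is an absolute constant $C$ such that, for $2\le t<r$ and all $d$ sufficiently large in terms of $r$, some $(r,2^{3rd})$-instance with $r2^d$ nodes gives every relaxation of order $t$ a gap of at least $rd/t^C$.*

*(b) For all $r\ge3$ and $d\ge1$, some $(r,2^{3rd})$-instance with $r2^d$ nodes gives the path LP a gap of at least $rd/70$.*

*Proof* Part (a) follows from Lemmas 1, 4 and 6.

For (b), let $F$ consist of the alternating tuples $(a,b,a,b,\dots)$ with $h(a,b)>1/4$. It is unavoidable by (1), since $N^{0.08}>1$. Give copies of $a$ and $b$ the distance $\min\{1,4h(a,b)/(r-1)\}$. The path of each $e\in F$ has length at least 1, so we may set $x_e=1$. Set $x_e=0$ on the other negative hyperedges, and let $x_e$ be the diameter of $e$ on positive ones. Links receive at most $4/((r-1)d)\le6/(rd)$, and Lemma 4 applies with $\alpha=6$. □

For $d\ge\log_2r$ we have $rd\ge\frac12k\log_2n$. Adding isolated nodes gives the bound $k\log n/t^{O(1)}$ for general hypergraphs with any sufficiently large number of nodes.

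## 5 $\Omega(r/t^2)$ gap for the coclustering setting

In this setting one random clustering, invariant under permutations of the nodes, serves all hyperedges at once. We are free to choose the interpolation points, and Chebyshev points give the constants that we need.

**Lemma 7** *Let $s\ge1$ and $p_j=\sin^2(j\pi/2s)$ for $j=1,\dots,s$. There are $c_1,\dots,c_s>0$ with $\sum_{j\text{ odd}}c_j=s^2$ such that every polynomial $f$ of degree at most $s$ satisfies*

$$f'(0)=\sum_{j=1}^s(-1)^{j-1}c_j\,(f(p_j)-f(0)).$$

*Proof* Interpolate $(f(p)-f(0))/p$ at $p_1<\dots<p_s$ and evaluate at 0. The coefficient of $f(p_j)-f(0)$ is $p_j^{-1}\prod_{i\ne j}p_i/(p_i-p_j)$, which has sign $(-1)^{j-1}$. Let $c_j$ be its absolute value.

Now take $f(p)=(1-T_s(1-2p))/2$. It has $f(0)=0$ and $f'(0)=s^2$, and $f(p_j)$ is 1 for odd $j$ and 0 for even $j$. This gives the stated sum. □

**Theorem 2** *Let $2\le t<r$ and $s=2\lfloor t/2\rfloor$. In the coclustering setting, every relaxation of order $t$ has gap at least $r/s^2$. Every relaxation of order 2 has gap at least $r/2$, and the path LP has gap at least $r-1$.*

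*Proof* Let $V_1=\{u\}$ and $V_i=\{v_{i,1},\dots,v_{i,M}\}$ for $i\ge2$. The positive hyperedges are $(u,v_{2,j},\dots,v_{r,j})$ for $j=1,\dots,M$. If the cluster of $u$ contains $j$ of them, then it contains at least $j^2-j$ negative hyperedges, because $r\ge3$. The cost is then at least $M-2j+j^2\ge M-1$. Letting $M\to\infty$, we obtain a gap of at least $1/\varepsilon$ from any feasible solutions with $x_e\le\varepsilon$ on $E_+$ and $x_e=1$ on $E_-$.

For the first claim we may assume $s^2\le r$. By Lemma 7,

$$\mu=\Pi_0+\frac1r\sum_{j\text{ odd}}c_j(\Pi_{p_j}-\Pi_0)$$

is a distribution on clusterings of $V$. It cuts each hyperedge with probability at most $s^2/r$. On any hyperedge $e$, Lemmas 3 and 7 show that

$$Z=\frac1r\Big(D-\sum_{j=1}^s(-1)^{j-1}c_j(\Pi_{p_j}-\Pi_0)\Big)$$

is $t$-null. Since $\Pi_0=\delta_\top$, we have

$$\mu|_e+Z=\frac1r\sum_{v\in e}\delta_{\pi_{\{v\}}}+\frac1r\sum_{j\text{ even}}c_j(\Pi_{p_j}-\delta_\top).$$

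This is nonpositive at $\top$ and nonnegative elsewhere. Lemmas 1 and 2 give a solution with $\varepsilon=s^2/r$.

For order 2, let $\mu$ separate all nodes with probability $2/r$ and keep them all together otherwise. Splitting one uniformly random node off $e$ also separates each pair with probability $2/r$. Thus $\mu|_e$ is 2-splittable, and Lemma 1 gives $\varepsilon=2/r$.

For the path LP, set $x_{uv}=\varepsilon=1/(r-1)$ for all distinct $u,v$. □

Adding every other $r$-subset of $V$ as a negative hyperedge does not decrease OPT, and the solutions above extend at no cost. Theorem 2 therefore holds for complete $r$-uniform hypergraphs as well.

## 6 Matching upper bounds

Fix an $(r,W)$-instance and a feasible solution $x$ of the path LP or of $\mathrm{LP}_t$. Put $\kappa_t=\max\{2,(t-1)^2\}$ and

$$K=\begin{cases}r-1&\text{for the path LP},\\ \max\{1,r/\kappa_t\}&\text{for }\mathrm{LP}_t.\end{cases}$$

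Distances, diameters and closed balls $B(u,\rho)$ refer to $(x_{uv})$. An *interval* of a hyperedge $(v_1,\dots,v_r)$ is a set of consecutive entries. We use the solution only through the following lemma.

**Lemma 8** *There is an efficiently computable function $\phi$ on the nonempty subsets of hyperedges with these properties.*

*(i) It is monotone under inclusion, vanishes on singletons, and satisfies $\phi(S)\ge\operatorname{diam}(S)$.*

*(ii) If $e\in E_+$, then $x_e\ge\phi(e)$.*

*(iii) If $e\in E_-$ is divided into $q$ intervals, each with $\phi\le\ell$, then $x_e\le(K+q)\ell+(q-1)\operatorname{diam}(e)$.*

*Proof* For the path LP, take $\phi=\operatorname{diam}$. Property (iii) holds because $r-q$ steps of the path lie inside intervals and $q-1$ steps lie between them.

For $\mathrm{LP}_t$, let $\phi(S)$ be the minimum, over the hyperedges $e'\supseteq S$, of the probability that $\nu_{e'}$ cuts $S$. Properties (i) and (ii) are immediate. We claim that two $t$-equivalent distributions on $\mathcal P(S)$ cut $S$ with probabilities within a factor $1+|S|/\kappa_t$ of each other. We may assume $|S|>t$.

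For $t=2$, both distributions have the same expected number of separated pairs. This number is zero at $\top$ and lies between $|S|-1$ and $\binom{|S|}2$ elsewhere. This gives the factor $|S|/2$.

For $t\ge3$, we follow Linial and Nisan (1990). Fix a node of $S$, and let $J$ count the nodes separated from it. A polynomial of degree $t-1$ in $J$ is a sum of functions of the partitions induced on at most $t$ nodes, so it has the same expectation under both distributions. Put $b=|S|-2$ and $\tau=T_{t-1}(1+2/b)\ge1+2(t-1)^2/b$. The polynomial

$$\tau-T_{t-1}\big(1+2(1-J)/b\big)$$

vanishes at $J=0$ and lies in $[\tau-1,\tau+1]$ for $1\le J\le|S|-1$. This gives the factor $(\tau+1)/(\tau-1)\le1+b/(t-1)^2$, and the claim follows.

By the claim, $\nu_e$ cuts each interval $S$ in (iii) with probability at most $(1+|S|/\kappa_t)\ell$. If it cuts $e$, then it cuts an interval or separates one of the $q-1$ consecutive pairs between intervals. A union bound proves (iii). □

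Given $\ell>0$, call $e$ *paid* if it is positive with $x_e\ge\ell$, or negative with $1-x_e\ge\ell$. The paid hyperedges have total weight at most $\operatorname{val}(x)/\ell$, so it remains to bound the disagreements on unpaid ones. For $u\in V_1$, let

$$\operatorname{vol}(u,\rho)=\prod_{i=2}^r|B(u,\rho)\cap V_i|.$$

This is the number of hyperedges that contain $u$ and lie in $B(u,\rho)$. Put $m=\lceil\log_2(KW+2)\rceil\ge2$. We use different algorithms for $m\le r-2$ and $m\ge r-1$.

### 6.1 Moderate weights

Put $Q=17m+4$ and $\ell=1/(K+11Q)$. Let $q(e)$ be the least number of intervals with $\phi\le\ell$ into which $e$ can be divided. The next lemma shows that, under a product distribution, one of the events $q=1$ and $q>Q$ is much less likely than the range between them.

**Lemma 9** *Let $e$ be a random hyperedge with independent entries. If $\Pr[q(e)=1]\ge2^{-m}$, then*

$$\Pr[q(e)>Q]\le\frac{\Pr[2\le q(e)\le Q]}{KW}.$$

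*Otherwise, the same upper bound holds for $\Pr[q(e)=1]$.*

*Proof* For an interval $I$ of indices, define $q_I$ in the same way for the entries in $I$, with $q_\emptyset=0$. Put $\beta_I=\Pr[q_I\le1]$. The quantity $q_I$ is monotone in $I$ by Lemma 8(i), and it is subadditive under concatenation.

If $q_I>1$, reveal the entries of $I$ in order until the revealed prefix first has $\phi>\ell$. This prefix can be divided into two admissible intervals, namely its last entry and the rest. Given its length, the unrevealed entries still have their original distribution. By monotonicity,

$$\Pr[q_I>j+2]\le(1-\beta_I)\Pr[q_I>j]\qquad(j\ge0).\tag{4}$$

If $\beta_I\ge7/8$, then (4) gives $\Pr[q_I>2j+1]\le8^{-j-1}$. Hence $\mathbb E\,2^{q_I}\le2+\sum_{j\ge0}2^{2j+3}8^{-j-1}=4$.

Divide a general $I$ from left to right into $I_0,\{i_1\},I_1,\dots,\{i_b\},I_b$, where each $I_j$ is the longest prefix of the remaining indices with $\beta_{I_j}\ge7/8$. The last one may be empty. The $b$ intervals $I_{j-1}\cup\{i_j\}$ are disjoint and have $\beta<7/8$, so $\beta_I\le(7/8)^b$. By independence and $(8/7)^{16}>8$,

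$$\mathbb E\,2^{q_I}\le2^b4^{b+1}\le4\beta_I^{-16}.$$

Consequently,

$$\beta_I\ge2^{-m}\quad\Longrightarrow\quad\Pr[q_I>Q-2]\le2^{-m}.\tag{5}$$

Write $\beta=\Pr[q(e)=1]$. If $\beta\ge2^{-m}$, then (4) and (5) give $\Pr[q(e)>Q]\le2^{-m}(1-\beta)$. Thus

$$\Pr[2\le q(e)\le Q]\ge(2^m-1)\Pr[q(e)>Q].$$

If $\beta<2^{-m}$, let $i$ be the first index with $\beta_{[1,i]}<2^{-m}$. Put $I=[1,i-1]$ and $I'=[i+1,r]$. Then $\beta\le2^{-m}\beta_{I'}$ and $q(e)\le q_I+1+q_{I'}$. By (5) and independence,

$$\Pr[q(e)\le Q]\ge(1-2^{-m})\beta_{I'}\ge(2^m-1)\beta.$$

Thus $\Pr[2\le q(e)\le Q]\ge(2^m-2)\beta$. Both claims follow from $2^m-2\ge KW$. □

For $u\in V_1$, let $E_u$ be the set of hyperedges that contain $u$ and lie in $B(u,5\ell)$. Let $S_u$ be the set of hyperedges that contain $u$ and have $q(e)=1$. Each member of $S_u$ lies in $B(u,\ell)$, so $S_u\subseteq E_u$. Call $u$ *dense* if $E_u\ne\emptyset$ and $|S_u|\ge2^{-m}|E_u|$.

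**Algorithm 1** Rounding for $m\le r-2$

1. Divide the dense nodes into classes, putting two together if their distance is at most $2\ell$.
2. For each class, form a cluster from the union of the balls $B(u,\ell)$ around its members.
3. Make a singleton cluster of every non-dense node of $V_1$ and of every node not yet covered.

**Lemma 10** *If $m\le r-2$, then Algorithm 1 is well defined and its output costs at most $(K+1+22Q)\operatorname{val}(x)$.*

*Proof* Suppose that dense nodes $u,v$ satisfy $2\ell<x_{uv}\le4\ell$, and name them so that $\operatorname{vol}(u,\ell)\le\operatorname{vol}(v,\ell)$. The balls $B(u,\ell)$ and $B(v,\ell)$ are disjoint subsets of $B(u,5\ell)$. The AM–GM inequality in each part gives

$$|E_u|\ge2^{r-1}\sqrt{\operatorname{vol}(u,\ell)\operatorname{vol}(v,\ell)}\ge2^{r-1}|S_u|>2^m|S_u|.$$

This contradicts the density of $u$. Hence Step 1 defines an equivalence relation, different classes are more than $4\ell$ apart, and the clusters in Step 2 are disjoint.

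A negative hyperedge in $E_u$ with $q(e)\le Q$ is paid, since Lemma 8(iii) gives

$$x_e\le(K+Q)\ell+10(Q-1)\ell\le1-\ell.$$

A positive hyperedge with $q(e)\ge2$ is paid by Lemma 8(ii). Thus all members of $M_u=\{e\in E_u:2\le q(e)\le Q\}$ are paid, and every unpaid positive hyperedge containing $u$ belongs to $S_u$.

Consider the unpaid disagreements containing $u$. If $u$ is not dense, it is a singleton, so they all belong to $S_u$. If $u$ is dense, its cluster contains every member of $S_u$ and lies in $B(u,3\ell)$. They are then negative members of $E_u$ with $q(e)>Q$.

If $E_u$ is nonempty, its uniform distribution has independent entries. In both cases, Lemma 9 bounds the number of these disagreements by $|M_u|/(KW)$, and hence their weight by $|M_u|/K$. The sets $M_u$ are disjoint and all weights are at least 1, so $\sum_u|M_u|\le\operatorname{val}(x)/\ell$. The total cost is at most $(1+1/K)(K+11Q)\operatorname{val}(x)$, and $K\ge1$ gives the claim. □

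### 6.2 Large weights

**Lemma 11** *For every $W\ge1$, the solution $x$ can be rounded in polynomial time to a clustering of expected cost at most $36(r+\ln2W)\operatorname{val}(x)$.*

*Proof* Lemma 8(iii), applied to singleton intervals with threshold zero, gives $x_e\le(r-1)\operatorname{diam}(e)$ for $e\in E_-$. Now put $\ell=1/(12r)$. Every negative hyperedge of diameter at most $12\ell$ is paid. So is every positive hyperedge of diameter at least $\ell$.

Call $u\in V_1$ *regular* if $0<\operatorname{vol}(u,6\ell)\le2W\operatorname{vol}(u,\ell)$. If $u$ is not regular, then the unpaid positive hyperedges containing it have weight at most

$$W\operatorname{vol}(u,\ell)\le\operatorname{vol}(u,6\ell)-\operatorname{vol}(u,\ell).$$

The right side counts hyperedges that contain $u$ and have diameter in $(\ell,12\ell]$, and these are paid. The sum over all such $u$ is therefore at most $\operatorname{val}(x)/\ell$.

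Choose as *centers* a maximal set of regular nodes at pairwise distances greater than $2\ell$. Following Călinescu et al. (2005), order the centers uniformly at random and draw $\xi$ uniformly from $[3\ell,4\ell]$. Assign each node to the first center within distance $\xi$, and make the unassigned nodes singletons. Clusters have diameter at most $8\ell$, so all negative disagreements are paid.

Let $e$ be an unpaid positive hyperedge containing a regular node $u$. Then $\operatorname{diam}(e)\le x_e<\ell$. Let $z_1,\dots,z_b$ be the centers within $4\ell$ of some node of $e$, in order of their distance to $e$. Each is within $5\ell$ of $u$, so

$$\operatorname{vol}(z_j,\ell)\ge\frac{\operatorname{vol}(z_j,6\ell)}{2W}\ge\frac{\operatorname{vol}(u,\ell)}{2W}\ge\frac{\operatorname{vol}(u,6\ell)}{(2W)^2}.$$

The balls $B(z_j,\ell)$ are disjoint subsets of $B(u,6\ell)$. By the AM–GM inequality,

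$$b\,(2W)^{-2/(r-1)}\le\sum_{j=1}^b\frac1{r-1}\sum_{i=2}^r\frac{|B(z_j,\ell)\cap V_i|}{|B(u,6\ell)\cap V_i|}\le1.$$

Some center is within $2\ell$ of $u$, so some ball of radius $\xi$ meets $e$. If $e$ is cut, the first such ball does not contain $e$. For its center to be $z_j$, the radius must lie in a fixed interval of length at most $x_e$, and $z_j$ must precede $z_1,\dots,z_{j-1}$. Hence

$$\Pr[e\text{ is cut}]\le\sum_{j=1}^b\frac{x_e}{j\ell}\le\frac{x_e}\ell\Big(1+\frac{2\ln2W}{r-1}\Big).$$

Adding the paid hyperedges and those at non-regular nodes bounds the expected cost by

$$12r\Big(3+\frac{2\ln2W}{r-1}\Big)\operatorname{val}(x)\le36(r+\ln2W)\operatorname{val}(x).\qquad\square$$

**Theorem 3** *On an $(r,W)$-instance, any feasible solution $x$ of the path LP or of $\mathrm{LP}_t$ can be rounded to a clustering of expected cost at most $\big(K+O(\log(2KW))\big)\operatorname{val}(x)$. The running time is polynomial in the sizes of the instance and the solution.*

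*Proof* If $m\le r-2$, apply Lemma 10. Otherwise $r\le m+1=O(\log(2KW))$, and Lemma 11 gives the claim. □

**Corollary 1** *Let $r\ge3$.*

*(a) For $2\le t<r$, the best gap of a relaxation of order $t$ in the coclustering setting is $\Theta(1+r/t^2)$. It is $r/2+O(\log r)$ for $t=2$, and $r/(t-1)^2+O(\log r)$ for odd $t$.*

*(b) The gap of the path LP lies between $r-1$ and $r+O(\log r)$ in the coclustering setting, and it is $\Theta(r+\log W)$ on $(r,W)$-instances.*

*Proof* Theorem 3 gives all the upper bounds, and Theorem 2 gives the lower bounds for $W=1$. If $\log_2W<3r$, the lower bound $r-1$ also suffices for the last claim. Otherwise, apply Theorem 1(b) with $d=\lfloor(\log_2W)/(3r)\rfloor$. □

We have not optimized the additive terms, so the bound in (b) is smaller than Fukunaga's factor only for large $r$.

## 7 Conclusion

Both approximation factors of Fukunaga (2019) are optimal, up to constants, among convex relaxations of any fixed order. In the coclustering setting, the leading term can be lowered from $8r$ to $r$ with the same LP, and to $r/2$ with the best relaxation of order 2. Neither can be lowered further. A constant gap becomes possible at order $\Theta(\sqrt r)$.

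Two quantities remain undetermined. For fixed even $t\ge4$, our bounds place the coefficient of $r$ in the coclustering gap between $1/t^2$ and $1/(t-1)^2$. For general hypergraphs, the factor $t^{-C}$ in Theorem 1 is unlikely to be sharp, and the correct dependence on a growing $t$ is open.

## References

Bansal N, Blum A, Chawla S (2004) Correlation clustering. Mach Learn 56(1–3):89–113

Călinescu G, Karloff H, Rabani Y (2005) Approximation algorithms for the 0-extension problem. SIAM J Comput 34(2):358–372

Cao N, Cohen-Addad V, Lee E, Li S, Newman A, Vogl L (2024) Understanding the cluster LP for correlation clustering. arXiv:2404.17509

Charikar M, Guruswami V, Wirth A (2005) Clustering with qualitative information. J Comput Syst Sci 71(3):360–383

Chawla S, Makarychev K, Schramm T, Yaroslavtsev G (2015) Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs. In: STOC 2015, pp 219–228

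Cohen-Addad V, Lee E, Newman A (2022) Correlation clustering with Sherali–Adams. arXiv:2207.10889

Demaine ED, Emanuel D, Fiat A, Immorlica N (2006) Correlation clustering in general weighted graphs. Theor Comput Sci 361(2–3):172–187

Fukunaga T (2019) LP-based pivoting algorithm for higher-order correlation clustering. J Comb Optim 37:1312–1326

García-Soriano D, Schohn A (2026) Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829

Gleich DF, Veldt N, Wirth A (2018) Correlation clustering generalized. arXiv:1809.09493

Harper LH (1964) Optimal assignments of numbers to vertices. J Soc Ind Appl Math 12(1):131–135

Hart S (1976) A note on the edges of the n-cube. Discrete Math 14(2):157–163

Jafarov J, Kalhan S, Makarychev K, Makarychev Y (2020) Correlation clustering with asymmetric classification errors. In: ICML 2020. arXiv:2108.05696

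Kappes JH, Speth M, Reinelt G, Schnörr C (2016) Higher-order segmentation via multicuts. Comput Vis Image Underst 143:104–119

Kim S, Nowozin S, Kohli P, Yoo CD (2011) Higher-order correlation clustering for image segmentation. In: NIPS 2011, pp 1530–1538

Li P, Puleo GJ, Milenkovic O (2018) Motif and hypergraph correlation clustering. arXiv:1811.02089

Linial N, Nisan N (1990) Approximate inclusion-exclusion. Combinatorica 10(4):349–365

Mezuman E, Tarlow D, Globerson A, Weiss Y (2013) Tighter linear program relaxations for high order graphical models. In: UAI 2013

Rivlin TJ (1990) Chebyshev polynomials, 2nd edn. Wiley, New York

Talagrand M (1995) Concentration of measure and isoperimetric inequalities in product spaces. Publ Math IHÉS 81:73–205
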